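\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\BB}{\mathbb B}
\newcommand{\one}{\mathds 1}
\newcommand{\CC}{\mathsf C}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Capa}{\operatorname{Cap}}

\title{\textbf{Convex Set Detection in Every Dimension:\\ the Exact Threshold and the Cost of an Unknown Shape}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy labels tell whether each of $n$ uniform random points of $[0,1]^d$ lies in an unknown convex set, and we test whether that set is empty. For Gaussian noise of variance $\sigma^2$, we show that the smallest detectable volume is asymptotic to $2\sigma^2d\ln(n)/n$ on every affine invariant class of convex bodies. This proves a conjecture of Brunel, who found the order of magnitude for $d=1$. We then determine the minimax risk of testing throughout the critical window, also when a part of the set is known in advance. On the class of all convex bodies, not knowing the shape adds to the threshold a term of order $(\ln n)^{(d-1)/(d+1)}/n$, whose exact constant we characterize. This term is smaller than the window for $d\leq2$ and larger for $d\geq4$.
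\end{abstract}

\section{Introduction}

Let $d\geq1$, and suppose that we observe the pairs $(X_i,Y_i)$ given by
\begin{equation}\label{Model}
Y_i=\one(X_i\in G)+\xi_i,\qquad i=1,\ldots,n.
\end{equation}
The design points $X_i$ are independent and uniform on the frame $[0,1]^d$, and the noise variables $\xi_i$ are i.i.d.\ and independent of them. The set $G$ is either empty or a convex body in the frame. We ask how large $G$ has to be for a test to notice it.

For $d=1$, Brunel \cite[Theorem 1]{Bru14} answered this question up to constants, for this design and for the regular one; see also \cite{Bru18}. The separation rate is $\ln(n)/n$ for an arbitrary segment, and $1/n$ for a segment known to contain $0$. In Section 4 of \cite{Bru14}, he conjectured that $\ln(n)/n$ remains the separation rate in higher dimensions, on every class of convex sets which is invariant under affine maps.

Exact first order thresholds are known in related Gaussian models. For intervals they are due to D\"umbgen and Spokoiny \cite{DS01}, Arias-Castro, Donoho and Huo \cite{ADH05} and Chan and Walther \cite{CW13}. Rectangles and other parametric families are treated in \cite{ADH05,DattaSen}. The closest results to ours are those of Arias-Castro, Cand\`es and Durand \cite{ACD11}. They find the first order threshold for bi-Lipschitz images of a ball with bounded distortion, and observe that it is the same as for balls. For thin sets, they obtain bounds which match in order of magnitude or up to logarithms. Huo and Ni \cite{HN09} treat arbitrary convex regions of a planar image by scanning over inscribed parallelograms, which retain a constant fraction of the area. In a problem without labels, Peres and Yang \cite{PY26} study the largest convex set avoiding $n$ random points, and the scale $d\ln(n)/n$ appears there too.

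Two features separate the class of all convex bodies from the classes for which exact thresholds are known. First, it contains very flat sets. A set of small volume $h$ has about $h^{-d}$ essentially different positions if it may be flat, and only $h^{-1}$ if it is round. Second, once the position is known, the shape is still an infinite dimensional parameter. We compute the contribution of each feature to the threshold.

\subsection{Notation}

We write $|\cdot|$ for Lebesgue measure and for the Euclidean norm, $\BB$ for the closed unit ball of $\R^d$, $\beta_d=|\BB|$, and $\Phi$ for the standard normal distribution function. The symbols $\PP_G$, $\E_G$, $\VV_G$ refer to the law of the data when the true set is $G$. The noise is called subgaussian if $\E[e^{u\xi_1}]\leq e^{\sigma^2u^2/2}$ for all $u\in\R$, and Gaussian if $\xi_1\sim\mathcal N(0,\sigma^2)$. We put
$$K=\frac1{2\sigma^2},\qquad \alpha=\frac{d-1}{d+1}.$$

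Throughout, $\mathcal C$ is a nonempty class of convex bodies of $\R^d$ which is invariant under invertible affine maps. Examples are the ellipsoids, the polytopes with at most $k$ vertices, and the class $\mathcal C_d$ of all convex bodies. Let $r_-=\beta_d^{-1/d}/d$, $r_+=d\beta_d^{-1/d}$ and
$$\mathcal C^\circ=\{B\in\mathcal C:\ |B|=1,\ r_-\BB\subseteq B\subseteq r_+\BB\}.$$
By John's theorem, every member of $\mathcal C$ is an affine image of a member of $\mathcal C^\circ$.

Prior knowledge about the location is described by a fixed compact convex set $A\subseteq[0,1]^d$ of dimension $j\leq d-1$, which we call the anchor. The case of no prior knowledge is $A=\emptyset$, $j=-1$. We set
$$D=d-1-j.$$
The hypotheses are
$$H_0:G=\emptyset,\qquad H_1:G\in\mathcal C,\ A\subseteq G\subseteq[0,1]^d,\ |G|\geq h.$$
The risk of a possibly randomized test $\tau$ is
$$\gamma_n(\tau,h)=\PP_\emptyset[\tau=1]+\sup_{G\text{ satisfying }H_1}\PP_G[\tau=0].$$
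The minimax risk $\gamma_n(h)=\inf_\tau\gamma_n(\tau,h)$ is nonincreasing in $h$. For $\gamma\in(0,1)$, the smallest volume detectable with risk $\gamma$ is $h_n(\gamma)=\inf\{h:\gamma_n(h)\leq\gamma\}$.

For the lower bounds, we need some room around the anchor.

\begin{condition}\label{A1}
Either $A=\emptyset$, or there are $x_0\in A$ and $\rho_0>0$ such that $A\subseteq x_0+\rho_0\BB$ and $x_0+2d^2\rho_0\BB\subseteq[0,1]^d$.
\end{condition}

Any interior point of the frame is an admissible anchor. Unless stated otherwise, $c$ is a positive constant depending only on $d$, $\sigma$ and $A$, whose value may change at each occurrence.

\subsection{Contributions of the paper}

\begin{enumerate}
\item On every class $\mathcal C$, the detection threshold is $2\sigma^2D\ln(n)/n$ when $D\geq1$, and the separation rate is $1/n$ when $D=0$ (Theorem \ref{ThmFirst}). This extends both parts of \cite[Theorem 1]{Bru14}, for the random design, to all dimensions. It proves the conjecture above and supplies the constant.
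\item We find the minimax risk itself near the threshold, with an error term (Theorem \ref{ThmRisk}). It depends on the class only through a Shannon capacity.
\item We find the exact asymptotics of that capacity for $\mathcal C_d$, $d\geq2$ (Theorem \ref{ThmCap}). For $D\geq1$, this gives the expansion
$$Knh_n(\gamma)=D\ln n+\Phi^{-1}(1-\gamma)\sqrt{(K+2)D\ln n}+(\kappa_{d,\sigma}+o(1))\Big(\frac{D\ln n}{K}\Big)^{\frac{d-1}{d+1}},$$
with $0<\kappa_{d,\sigma}<\infty$.
\end{enumerate}

Several of our tools are borrowed. Scanning over a net comes from \cite{ADH05,ACD11}. Average likelihood ratios and truncated second moments are classical in signal detection \cite{BB90,IS03,CW13}. The link between capacity and the best mixture is the redundancy--capacity theorem \cite{MF95,Hau97}, and the normal approximation is modelled on that of channel coding \cite{PPV10}. A Poincar\'e inequality is used in \cite{ZDC22} to bound the variance of an information density in Gaussian channels, and Lemma \ref{LemVar} is a Poisson counterpart. The reduction of a convex surface to pieces of paraboloids follows the theory of polytopal approximation \cite{Gru93,Sch94}.

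\subsection{Organization of the paper}

Section \ref{SecDet} gives the threshold and the minimax risk on a general class. Section \ref{SecShape} specializes to the class of all convex bodies. We summarize and discuss the results in Section \ref{SecConc}, and prove them in Section \ref{SecProofs}.

\section{Detection of a set}\label{SecDet}

\subsection{The threshold}

We begin by describing a candidate set through a position $T$ and a shape $B$.

\begin{lemma}\label{LemCover}
Let $h\in(0,1]$ and $\varepsilon\in(0,1/2)$. There are a set $\mathcal T$ of affine maps with $|\det T|=h$ and a set $\mathcal N\subseteq\mathcal C^\circ$, with
$$\ln\#\mathcal T\leq D\ln(1/h)+c\ln(1/\varepsilon),\qquad\ln\#\mathcal N\leq c\,\varepsilon^{-(d-1)/2},$$
such that every $G$ satisfying $H_1$ contains a convex body $G'$ with $|G'\triangle T(B)|\leq c\varepsilon h$ for some $T\in\mathcal T$ and $B\in\mathcal N$.
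\end{lemma}

Put $\lambda=nh$, take $\mathcal T$ and $\mathcal N$ from the lemma with $\varepsilon=\lambda^{\alpha-1}$, and define
$$\tau_n^*=\one\Big(\max_{T\in\mathcal T,\,B\in\mathcal N}\ \sum_{i=1}^n(2Y_i-1)\one(X_i\in T(B))\geq\lambda-\lambda^{(2+\alpha)/3}\Big).$$
This test does not use the value of $\sigma$.

\begin{theorem}\label{ThmFirst}
Fix $\delta\in(0,1)$, and let $h$ depend on $n$.
\begin{enumerate}
\item Let the noise be subgaussian. If $nh\to\infty$ and $Knh\geq(1+\delta)D\ln n$, then $\gamma_n(\tau_n^*,h)\to0$.
\item Let the noise be Gaussian and let Assumption \ref{A1} hold. If $nh\to0$, or if $D\geq1$ and $Knh\leq(1-\delta)D\ln n$, then $\gamma_n(h)\to1$.
\end{enumerate}
\end{theorem}

Thus knowing one point of $G$ lowers the constant from $d$ to $d-1$. For $d=1$ this removes the logarithm, as in \cite{Bru14}. In general, it takes an anchor of dimension $d-1$ to remove it.

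\subsection{The minimax risk near the threshold}

Now let the noise be Gaussian. To measure the cost of the shape, we use a Poisson version of Model \eqref{Model}. The design is a Poisson process of intensity $\lambda$ on a bounded window $W\subseteq\R^d$, and its points are labelled according to a set $B$. In this model
$$L_B:=\frac{d\PP_B}{d\PP_\emptyset}=\exp\Big(K\sum_{X_i\in B}(2Y_i-1)\Big).$$
Let $\mathcal F$ be a family of Borel sets which coincide outside $W$. By a prior we always mean a finitely supported probability measure. For a prior $\pi$ on $\mathcal F$, put $\PP_\pi=\sum_B\pi(B)\PP_B$, $L_\pi=\sum_B\pi(B)L_B$, and
$$I_\lambda(\pi)=\sum_B\pi(B)\KL(\PP_B\|\PP_\pi),\qquad\Capa_\lambda(\mathcal F)=\sup_\pi I_\lambda(\pi),$$
where $\KL$ is the Kullback--Leibler divergence. So $I_\lambda(\pi)$ is the mutual information between $B\sim\pi$ and the data. It does not depend on the choice of $W$. The \emph{shape capacity} of $\mathcal C$ is
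$$\CC(\lambda)=\Capa_\lambda(\mathcal C^\circ).$$
It satisfies $\CC(\lambda)\leq c\lambda^\alpha$, by Lemma \ref{LemCap} below. For $d=1$ it vanishes, since $\mathcal C^\circ$ is then a single segment.

\begin{theorem}\label{ThmRisk}
Let the noise be Gaussian, let Assumption \ref{A1} hold, and let $D\geq1$. Fix $a>1$. Uniformly over $\lambda=nh\in[a^{-1}\ln n,a\ln n]$,
$$\gamma_n(h)=\Phi\left(\frac{D\ln n+\CC(\lambda)-K\lambda}{\sqrt{K(K+2)\lambda}}\right)+O\left(\frac{\ln\lambda}{\sqrt\lambda}+\Big(\frac{\CC(\lambda)}\lambda\Big)^{1/3}\right).$$
The implied constant depends only on $d$, $\sigma$, $A$ and $a$.
\end{theorem}

The log-likelihood ratio of a known set of volume $h$ has mean $K\lambda$ and variance close to $K(K+2)\lambda$. The theorem says that it has to exceed $D\ln n$, the price of the position, plus $\CC(\lambda)$, the price of the shape. The latter can be much larger than $\sqrt\lambda$, and yet it does not widen the transition.

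\begin{corollary}\label{CorWindow}
Under the assumptions of Theorem \ref{ThmRisk}, let $\lambda_n$ be the unique solution of $K\lambda=D\ln n+\CC(\lambda)$. If $Knh=K\lambda_n+t\sqrt{(K+2)D\ln n}$ for a fixed $t\in\R$, then $\gamma_n(h)\to\Phi(-t)$.
\end{corollary}

\section{The cost of an unknown shape}\label{SecShape}

Let $d\geq2$, $m=d-1$, $Q=[-1/2,1/2]^m$ and $q(x)=|x|^2/2$. For $\eta>0$, let $\mathcal E_\eta$ be the family of epigraphs $\{(x,t):x\in Q,\ t\geq f(x)\}$ of convex functions $f$ with $\sup_Q|f-q|\leq\eta$. Define
\begin{equation}\label{DefS}
s(\eta)=\limsup_{\lambda\to\infty}\lambda^{-\alpha}\Capa_\lambda(\mathcal E_\eta),\qquad s=\inf_{\eta>0}s(\eta).
\end{equation}
The number $s$ depends on $d$ and $\sigma$ only. It is the capacity per unit area of a convex surface close to a paraboloid.

\begin{theorem}\label{ThmCap}
Let $d\geq2$ and $\mathcal C=\mathcal C_d$. Then $0<s<\infty$, and
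$$\lim_{\lambda\to\infty}\lambda^{-\alpha}\CC(\lambda)=\kappa_{d,\sigma}:=d\,\beta_d^{2/(d+1)}\,s.$$
\end{theorem}

The factor $d\beta_d^{2/(d+1)}$ is the largest affine surface area of a convex body of volume one, and it is attained by ellipsoids. Accordingly, the least favourable sets in our proofs are flat ellipsoids whose boundary carries many small independent bumps.

\begin{corollary}\label{CorExp}
Under the assumptions of Theorem \ref{ThmRisk}, fix $\gamma\in(0,1)$ and define $R_n$ by
$$Knh_n(\gamma)=D\ln n+\Phi^{-1}(1-\gamma)\sqrt{(K+2)D\ln n}+R_n.$$
\begin{enumerate}
\item If $d\geq2$ and $\mathcal C=\mathcal C_d$, then $R_n\sim\kappa_{d,\sigma}(D\ln n/K)^{(d-1)/(d+1)}$.
\item If $d=1$, then $R_n=O(\ln\ln n)$.
\item If $\mathcal C$ consists of the ellipsoids, or of the polytopes with at most $k$ vertices, then $R_n=o(\sqrt{\ln n})$.
\end{enumerate}
\end{corollary}

\section{Conclusion and discussion}\label{SecConc}

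To first order, all affine invariant classes are equally hard to detect. They separate at the next order, as Table \ref{Table1} shows. In the plane, an arbitrary convex body can be detected with the same limiting risk as an ellipse. From dimension four on, there are volumes at which ellipsoids are detected consistently while no test beats guessing on $\mathcal C_d$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
&$d\leq2$&$d=3$&$d\geq4$\\
\hline
Ellipsoids, or at most $k$ vertices&$\Phi(-t)$&$\Phi(-t)$&$\Phi(-t)$\\
\hline
All convex bodies&$\Phi(-t)$&$\Phi\big(-t+\kappa_{3,\sigma}/\sqrt{K(K+2)}\big)$&$1$\\
\hline
\end{tabular}
\caption{Limit of $\gamma_n(h)$ when $Knh=D\ln n+t\sqrt{(K+2)D\ln n}$ and $D\geq1$.}
\label{Table1}
\end{table}

We have no closed form for the constant $s$ in \eqref{DefS}, and we make no claim about the computational cost of our tests. We have also treated only the random design. On a regular grid with $d\geq2$, the problem as posed here has a different answer, because a slab of volume of order $n^{-1/d}$ can avoid all the design points. It would be interesting to find the analogue of Theorem \ref{ThmRisk} when the size of a set is measured by the number of grid points it contains.

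\section{Proofs}\label{SecProofs}

We use Bronshtein's theorem \cite{Bro76}: for $d\geq2$, the convex subsets of a fixed ball have an $\varepsilon$-net for the Hausdorff distance of cardinality at most $\exp(c\varepsilon^{-(d-1)/2})$. For such sets, $|B\triangle B'|$ is at most a constant times the Hausdorff distance.

\subsection{Proof of Lemma \ref{LemCover}}

Let $\mathcal G$ be the family of convex bodies $G$ with $A\subseteq G\subseteq[0,1]^d$ and $h\leq|G|\leq d^{2d}h$. We first show that each of them lies in one of at most $ch^{-D}$ ellipsoids of volume $ch$.

Fix affinely independent points $z_0,\ldots,z_j$ of $A$ (none if $A=\emptyset$). For $z=(z_{j+1},\ldots,z_d)$, put $\Delta(z)=|\det(z_1-z_0,\ldots,z_d-z_0)|$. For $G\in\mathcal G$, let $\Delta_G$ be the maximum of $\Delta$ on $G^{d-j}$, so that $0<\Delta_G\leq ch$, and let
$$\Sigma(G)=\{z\in G^{d-j}:\Delta(z)\geq\Delta_G/2\}.$$
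We need three facts.

\smallskip
(i) \emph{$|\Sigma(G)|\geq h^{d-j}/c$.} Let $y$ be a maximizer and $t=1/(4(d+1))$. The determinant is affine in each point. So if $z_i\in(1-t)y_i+tG$ for all $i>j$, then $\Delta(z)\geq(2(1-t)^{d-j}-1)\Delta_G\geq\Delta_G/2$. These $z$ form a set of measure $(t^d|G|)^{d-j}$.

\smallskip
(ii) \emph{If $z\in\Sigma(G)$, the barycentric coordinates $b_0,\ldots,b_d$ of any $x\in G$ with respect to $z_0,\ldots,z_d$ are bounded by $c$.} Cramer's rule gives $|b_i|\leq2$ for $i>j$. If $j\geq0$, the vector $\sum_{1\leq i\leq j}b_i(z_i-z_0)=x-z_0-\sum_{i>j}b_i(z_i-z_0)$ is then bounded. The vectors $z_i-z_0$, $1\leq i\leq j$, are fixed and independent, so $b_1,\ldots,b_j$ are bounded, and hence so is $b_0$.

\smallskip
(iii) \emph{The set of $z\in([0,1]^d)^{d-j}$ with $\Delta(z)\leq t$ has measure at most $ct$.} Draw $z$ uniformly. We have $\Delta(z)=\delta_1\cdots\delta_d$, where $\delta_i$ is the distance from $z_i$ to the affine hull of $z_0,\ldots,z_{i-1}$. The factors with $i\leq j$ are positive constants. Given the previous points, $\PP[\delta_d\leq u]\leq cu$. For the other random factors, the affine hull has codimension at least two, so the conditional expectation of $1/\delta_i$ is at most $c$. Successive conditioning proves (iii).

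\smallskip
Choose a maximal family $G_1,\ldots,G_M\in\mathcal G$ whose sets $\Sigma(G_l)$ are pairwise disjoint. By (i) and (iii), $M\leq ch/h^{d-j}=ch^{-D}$. Fix $z^{(l)}\in\Sigma(G_l)$ for each $l$. For any $G\in\mathcal G$, there are $l$ and $z\in\Sigma(G)\cap\Sigma(G_l)$. By (ii), the points of $G$ have bounded coordinates with respect to the simplex of $z$, and the vertices of that simplex have bounded coordinates with respect to the simplex of $z^{(l)}$. The latter has volume at most $ch$. Hence $G\subseteq T_l(c\BB)$ for an affine map $T_l$ with $|\det T_l|=h$ which depends only on $l$.

Now let $G$ satisfy $H_1$. We find $G'\subseteq G''\subseteq G$ with $G''\in\mathcal G$, $G'\in\mathcal C$ and $|G'|=h$. If $|G|\leq d^{2d}h$, take $G''=G$ and let $G'$ be a homothetic copy of $G$. Otherwise, intersect $G$ with a suitable neighbourhood of $A$ (of a point of $G$, if $A=\emptyset$) to get $G''\in\mathcal G$ of volume $d^{2d}h$. By John's theorem, $G''$ contains an ellipsoid of volume $d^dh$. Since $|r_+\BB|=d^d$, this ellipsoid contains an affine image $G'$ of a member of $\mathcal C^\circ$ with $|G'|=h$.

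For some $l$, therefore, $T_l^{-1}(G')=S(B')\subseteq c\BB$, where $B'\in\mathcal C^\circ$ and $S$ is affine with $|\det S|=1$. As $B'\supseteq r_-\BB$, the map $S$ belongs to a fixed bounded set of volume preserving maps. This set has an $\varepsilon$-net $\mathcal S$ of cardinality at most $c\varepsilon^{-d(d+1)}$. Let $\mathcal T=\{T_lS:l\leq M,\ S\in\mathcal S\}$, and let $\mathcal N$ be an $\varepsilon$-net of $\mathcal C^\circ$ for the Hausdorff distance. Replacing $S$ and $B'$ by their neighbours in the nets moves $S(B')$ by at most $c\varepsilon$ in Hausdorff distance. Applying $T_l$ gives the lemma. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{ThmFirst}}

\paragraph{Upper bound}
Under $H_0$, we have $\E[e^{K(2Y_i-1)}]\leq e^{-K+2K^2\sigma^2}=1$. By Markov's inequality and a union bound,
$$\PP_\emptyset[\tau_n^*=1]\leq\exp\big(D\ln n+c\ln\lambda+c\lambda^\alpha-K\lambda+K\lambda^{(2+\alpha)/3}\big).$$
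This tends to zero, because $K\lambda-D\ln n\geq\delta K\lambda/(1+\delta)$ and $\lambda\to\infty$.

Let $G$ satisfy $H_1$, and take $T$ and $B$ from Lemma \ref{LemCover}. The sum over $T(B)$ in the definition of $\tau_n^*$ has mean at least $n(h-2|T(B)\setminus G|)\geq\lambda-c\lambda^\alpha$, and variance at most $(1+4\sigma^2)\lambda$. Since $(2+\alpha)/3>\max(\alpha,1/2)$, Chebyshev's inequality shows that $\PP_G[\tau_n^*=0]\to0$, uniformly in $G$.

\paragraph{Lower bound}
The next lemma shows that the number of positions in Lemma \ref{LemCover} is essentially sharp.

\begin{lemma}\label{LemPack}
Let Assumption \ref{A1} hold. There is a constant $c$ with the following property. If $w\geq c$ and $hw\leq1/c$, there is a set $\mathcal T'$ of at least $(chw)^{-D}$ affine maps with $|\det T|=h$ such that $T(B)$ satisfies $H_1$ for all $T\in\mathcal T'$ and $B\in\mathcal C^\circ$, and
$$|T(r_+\BB)\cap T'(r_+\BB)|\leq ch/w\qquad\text{for all distinct }T,T'\in\mathcal T'.$$
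\end{lemma}

\begin{proof}
If $A=\emptyset$, let $x_0$ be the centre of the frame and $\rho_0=1/(4d^2)$. Use orthonormal coordinates $(x',x_d)$ with origin $x_0$, in which a nonempty $A$ spans the first $j$ axes. Put $b=\rho_0/r_-$ and
$$T_\psi(x',x_d)=\big(bx',\ \psi(bx')+hb^{1-d}x_d\big),$$
where $\psi$ is an affine function on $\R^{d-1}$ which vanishes on $A$. Such a function has exactly $D$ free coefficients. Let them range over $hw\mathbb Z\cap[-c_0,c_0]$, for a small constant $c_0$. Then $\det T_\psi=h$, $A\subseteq T_\psi(r_-\BB)$ and
$$T_\psi(r_+\BB)\subseteq\{(y',y_d):|y'|\leq d^2\rho_0,\ |y_d-\psi(y')|\leq c_1h\}\subseteq2d^2\rho_0\BB,$$
where $c_1=b^{1-d}r_+$. Two of these slabs meet only above points where $|\psi-\psi'|\leq2c_1h$. If $\psi-\psi'$ is constant, there is no such point once $w>2c_1$. Otherwise its gradient has norm at least $hw$, and these points form a set of $(d-1)$-dimensional measure at most $c/w$. The slabs have thickness $2c_1h$, and the claim follows.
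\end{proof}

If $nh\to0$, Lemma \ref{LemPack} provides a set $G$ of volume $h$ satisfying $H_1$. The total variation distance between $\PP_G$ and $\PP_\emptyset$ is at most the probability that some design point falls in $G$. So $\gamma_n(h)\geq1-nh\to1$. If $D\geq1$, monotonicity in $h$ allows us to assume $Knh=(1-\delta)D\ln n$, and the conclusion follows from Theorem \ref{ThmRisk}, which we prove next. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{ThmRisk}}

We begin with three lemmas on the Poisson model. Write $\mathcal F|_U=\{B\cap U:B\in\mathcal F\}$.

\begin{lemma}\label{LemCap}
\begin{enumerate}
\item[(a)] For an invertible affine map $T$, $\Capa_\lambda(T\mathcal F)=\Capa_{\lambda|\det T|}(\mathcal F)$. Moreover, $\Capa_\lambda(\mathcal F)$ is nondecreasing in $\lambda$, and $\Capa_\lambda(\mathcal F)/\lambda$ is nonincreasing.
\item[(b)] $\Capa_\lambda(\mathcal F|_U)\leq\Capa_\lambda(\mathcal F)$. If the members of $\mathcal F$ coincide outside $U_1\cup\cdots\cup U_k$, then $\Capa_\lambda(\mathcal F)\leq\sum_i\Capa_\lambda(\mathcal F|_{U_i})$.
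\item[(c)] $\Capa_\lambda(\mathcal F_1\cup\cdots\cup\mathcal F_k)\leq\ln k+\max_i\Capa_\lambda(\mathcal F_i)$.
\item[(d)] Suppose that there are $M$ sets such that each $B\in\mathcal F$ satisfies $|B\triangle B'|\leq\varepsilon$ for one of them, $B'$. Then $\Capa_\lambda(\mathcal F)\leq\ln M+K\lambda\varepsilon$.
\item[(e)] If $d\geq2$ and $\mathcal F$ consists of convex subsets of a parallelepiped $W$, then $\Capa_\lambda(\mathcal F)\leq c(\lambda|W|)^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim of (a) is a change of variables. For the others, generate the data as $Z_1,\ldots,Z_N$, where the labelled points $Z_k$ are i.i.d.\ given $B\sim\pi$, and $N$ is an independent Poisson variable with mean $\lambda|W|$. Let $\iota_k$ be the mutual information between $B$ and $Z_{k+1}$ given $Z_1,\ldots,Z_k$. It is the entropy of $Z_{k+1}$ given $Z_1,\ldots,Z_k$ minus the entropy of $Z_1$ given $B$, so it is nonincreasing in $k$. The chain rule gives $I_\lambda(\pi)=\E\sum_{k<N}\iota_k$. Hence
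\begin{equation}\label{Deriv}
0\leq\lambda\frac{d}{d\lambda}I_\lambda(\pi)=\lambda|W|\,\E[\iota_N]=\E[N\iota_{N-1}]\leq I_\lambda(\pi),
\end{equation}
which proves (a).

The first claim of (b) is the data processing inequality. It allows us to assume that the $U_i$ are disjoint. The data in the different $U_i$ are then independent given $B$, and mutual information is subadditive over conditionally independent observations. For (c), reveal an index $i$ with $B\in\mathcal F_i$; it has entropy at most $\ln k$.

For (d), let $\bar\PP$ be the uniform mixture over the $M$ sets. Then $I_\lambda(\pi)\leq\sum_B\pi(B)\KL(\PP_B\|\bar\PP)$, while $\bar\PP\geq\PP_{B'}/M$ and $\KL(\PP_B\|\PP_{B'})=K\lambda|B\triangle B'|$. For (e), reduce to the unit cube by (a). If $\lambda\leq1$, use (d) with $M=\varepsilon=1$. Otherwise use (d) and Bronshtein's theorem with $\varepsilon=\lambda^{\alpha-1}$.
\end{proof}

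For a prior $\pi$, put $F_{B,\pi}=\ln(L_B/L_\pi)$. Its mean under $\PP_B$ is $\KL(\PP_B\|\PP_\pi)$.

\begin{lemma}\label{LemVar}
For every prior $\pi$, $\sum_B\pi(B)\VV_B[F_{B,\pi}]\leq cI_\lambda(\pi)$.
\end{lemma}

\begin{proof}
The Poincar\'e inequality for Poisson processes \cite[Theorem 18.7]{LP18} states that
$$\VV_B[F_{B,\pi}]\leq\lambda\int_W\E_B[(\partial_xF)^2]\,dx,$$
where $\partial_xF$ is the change in $F_{B,\pi}$ when a point is added at $x$, with an independent label drawn according to $B$. Let $p(x)$ be the posterior probability under $\pi$ that $x$ belongs to the unknown set, and let $\theta=|\one(x\in B)-p(x)|$. Whether or not $x\in B$, a direct computation gives
$$\partial_xF=-\ln(1-\theta+\theta e^\zeta),$$
where $\zeta\sim\mathcal N(-K,2K)$ is a function of the new label. By concavity of the logarithm, $\theta\zeta\leq\ln(1-\theta+\theta e^\zeta)\leq\theta(e^\zeta-1)$. So the mean of $(\partial_xF)^2$ over the new label is at most $c\theta^2$.

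The mean of $\partial_xF$ over the new label is $\KL(\nu\|(1-\theta)\nu+\theta\nu')$, where $\nu$ and $\nu'$ are the two possible laws of a label. By Pinsker's inequality, it is at least $\theta^2/c$. Therefore $\VV_B[F_{B,\pi}]\leq c\lambda\int_W\E_B[\partial_xF]\,dx$. Averaged over $B\sim\pi$, this integral equals $|W|\,\E[\iota_N]$, and we conclude by \eqref{Deriv}.
\end{proof}

\begin{lemma}\label{LemPriors}
Let $\mathcal F$ be finite, $C=\Capa_\lambda(\mathcal F)$ and $u\geq2$. There are priors $\pi$ and $\bar\pi$ on $\mathcal F$ such that
$$\sum_B\pi(B)\PP_B[F_{B,\pi}<C-u]\leq\frac{cC}{u^2},\qquad\max_{B\in\mathcal F}\PP_B[F_{B,\bar\pi}>C+u]\leq\frac{cC}{u^2}.$$
\end{lemma}

\begin{proof}
If $C=0$, all the laws $\PP_B$ coincide, so assume $C>0$. Let $\pi$ maximize $I_\lambda$. We recall why
\begin{equation}\label{Equal}
\KL(\PP_B\|\PP_\pi)\leq C\quad\text{for all }B\in\mathcal F.
\end{equation}
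For $\pi_t=(1-t)\pi+t\delta_B$, we have $C\geq I_\lambda(\pi_t)\geq(1-t)C+t\KL(\PP_B\|\PP_{\pi_t})$. Letting $t\to0$ gives \eqref{Equal} by lower semicontinuity. Equality must hold in \eqref{Equal} on the support of $\pi$. The first bound then follows from Lemma \ref{LemVar} and Chebyshev's inequality.

For the second bound, put $v=u-\ln4\geq u/4$. For a prior $\pi'$, let $e(\pi')$ be the vector with coordinates $\PP_B[F_{B,\pi'}>C+\ln2+v]$, $B\in\mathcal F$. Given any prior $\nu$, take $\pi'=(\pi+\nu)/2$. By \eqref{Equal}, $\E_B[F_{B,\pi'}]\leq C+\ln2$ for every $B$. By Lemma \ref{LemVar}, $\sum_B\nu(B)\VV_B[F_{B,\pi'}]\leq2cC$. Hence $\langle\nu,e(\pi')\rangle\leq\epsilon:=2cC/v^2$.

By the minimax theorem, some finite convex combination $\sum_la_le(\pi_l)$ has all its coordinates at most $2\epsilon$. Put $\bar\pi=\sum_la_l\pi_l$. Suppose that $F_{B,\bar\pi}>C+u$, that is, $\sum_la_lL_{\pi_l}<\frac12L_Be^{-C-\ln2-v}$. By Markov's inequality, the indices $l$ with $F_{B,\pi_l}>C+\ln2+v$ then have total weight at least $1/2$. So $\PP_B[F_{B,\bar\pi}>C+u]\leq4\epsilon$.
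\end{proof}

\paragraph{Reduction to the Poisson model}
A Poisson variable with mean $n+n^{2/3}$ is at least $n$, and one with mean $n-n^{2/3}$ is at most $n$, except with probability $O(n^{-1/3})$. As observations may be discarded, $\gamma_n(h)$ lies between the minimax risks of the Poisson models with intensities $n\pm n^{2/3}$, up to $O(n^{-1/3})$. By Lemma \ref{LemCap}(a), this change of intensity alters $\ln n$, $\lambda$ and $\CC(\lambda)$ by $O(n^{-1/3}\ln n)$. It is therefore enough to treat a Poisson design of intensity $n$ on the frame. Outside the frame, the statistician can simulate a Poisson design with pure noise labels.

Put $u=2+(\CC(\lambda)\sqrt\lambda)^{1/3}$. Both $u/\sqrt\lambda$ and $\CC(\lambda)/u^2$ are within the error term of the theorem. At intensity $\lambda$ and for $|B|=1$, the variable $\ln L_B$ is, under $\PP_B$, a compound Poisson sum with rate $\lambda$ and jumps $\mathcal N(K,2K)$. It is a sum of $\lceil\lambda\rceil$ i.i.d.\ variables, and the Berry--Esseen theorem gives
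\begin{equation}\label{BE}
\sup_x\Big|\PP_B[\ln L_B\leq x]-\Phi\Big(\frac{x-K\lambda}{\sqrt{K(K+2)\lambda}}\Big)\Big|\leq\frac c{\sqrt\lambda}.
\end{equation}
An affine map $T$ with $|\det T|=h$ carries the model with set $B$ and intensity $\lambda$ to the model with set $T(B)$ and intensity $n$. Below, $\PP_B$ refers to the former and $\PP_{T(B)}$ to the latter.

\paragraph{Upper bound}
Take $\mathcal T$ and $\mathcal N$ from Lemma \ref{LemCover} with $\varepsilon=\lambda^{-2}$, and take $\bar\pi$ from Lemma \ref{LemPriors} with $\mathcal F=\mathcal N$. Put
$$Z_T=\sum_B\bar\pi(B)L_{T(B)},\qquad\bar Z=\frac1{\#\mathcal T}\sum_{T\in\mathcal T}Z_T,$$
and reject $H_0$ when $\bar Z\geq\lambda$. Since $\E_\emptyset[\bar Z]=1$, the error of the first kind is at most $1/\lambda$.

Let $G$ satisfy $H_1$, and take $G'$, $T$, $B$ from Lemma \ref{LemCover}. The statistic $\bar Z$ is nondecreasing in each label, and $G'\subseteq G$, so $\PP_G[\bar Z<\lambda]\leq\PP_{G'}[\bar Z<\lambda]$. The total variation distance between $\PP_{G'}$ and $\PP_{T(B)}$ is at most $n|G'\triangle T(B)|\leq c/\lambda$. Hence
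\begin{align*}
\PP_G[\bar Z<\lambda]&\leq\PP_B[L_{\bar\pi}<\lambda\,\#\mathcal T]+c/\lambda\\
&\leq\PP_B\big[\ln L_B\leq\ln(\lambda\,\#\mathcal T)+\CC(\lambda)+u\big]+c\,\CC(\lambda)/u^2+c/\lambda.
\end{align*}
As $\ln\#\mathcal T\leq D\ln n+c\ln\lambda$, inequality \eqref{BE} gives the upper bound.

\paragraph{Lower bound}
Take $\mathcal T'$ from Lemma \ref{LemPack} with $w=\lambda^2$. Then $M=\#\mathcal T'$ satisfies $\ln M\geq D\ln n-c\ln\lambda$. Choose a finite $\mathcal F\subseteq\mathcal C^\circ$ of capacity at least $\CC(\lambda)-1$, and take $\pi$ from Lemma \ref{LemPriors}. For $T\in\mathcal T'$, now put
$$Z_T=\sum_B\pi(B)L_{T(B)},\qquad\tilde Z_T=Z_T\one(Z_T\leq M/\lambda),\qquad\tilde Z=\frac1M\sum_{T\in\mathcal T'}\tilde Z_T.$$
All the $\tilde Z_T$ have the same null expectation, $p=\PP_\pi[L_\pi\leq M/\lambda]$. The risk of any test is at least its Bayes risk when $T$ is uniform and $B\sim\pi$. So
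\begin{equation}\label{Bayes}
\gamma_n(h)\geq\E_\emptyset[\min(1,\tilde Z)]\geq p-\VV_\emptyset[\tilde Z]^{1/2}.
\end{equation}

We have $\E_\emptyset[\tilde Z_T^2]\leq M/\lambda$. For $T\neq T'$, let $U=T(r_+\BB)\cap T'(r_+\BB)$, so that $n|U|\leq c/\lambda$. Let $E$ be the event that $U$ contains no design point. Given $E$, the variables $\tilde Z_T$ and $\tilde Z_{T'}$ are independent, and each has mean at most $p/\PP[E]$. Thus $\E_\emptyset[\tilde Z_T\tilde Z_{T'}\one_E]\leq p^2e^{n|U|}$. Moreover, for any sets $G$ and $G'$ with $G\cap G'\subseteq U$,
$$\E_\emptyset[L_GL_{G'}\one_{E^c}]=\exp\big(n|G\cap G'|(e^{2K}-1)\big)-e^{-n|U|}\leq c/\lambda.$$
The covariance of $\tilde Z_T$ and $\tilde Z_{T'}$ is therefore at most $c/\lambda$, and $\VV_\emptyset[\tilde Z]\leq c/\lambda$. Finally, Lemma \ref{LemPriors} gives
$$p\geq\sum_B\pi(B)\PP_B\big[\ln L_B\leq\ln(M/\lambda)+\CC(\lambda)-1-u\big]-c\,\CC(\lambda)/u^2.$$
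Together with \eqref{BE} and \eqref{Bayes}, this proves the lower bound. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{ThmCap}}

Lemma \ref{LemCap}(b) and (e) show that $s(\eta)<\infty$. Put $\Omega_d=d\beta_d^{2/(d+1)}$. We use two classical results; see \cite[Sections 2.6 and 10.5]{Schneider}. First, by Alexandrov's theorem, a convex function has a second order Taylor expansion at almost every point. Second, the affine surface area $\Omega(B)$ of a convex body satisfies the affine isoperimetric inequality $\Omega(B)\leq\Omega_d|B|^\alpha$. Here $\Omega(B)$ is the integral over $\partial B$ of the generalized Gauss curvature raised to the power $1/(d+1)$. The graph of a convex function $f_0$ over a set $E$ contributes $\int_E(\det\nabla^2f_0)^{1/(d+1)}$ to it.

\paragraph{Upper bound}
Fix $B_0\in\mathcal C_d^\circ$, and let $\mathcal V_\delta$ be the family of convex bodies within Hausdorff distance $\delta$ of $B_0$. For a compact set $E\subseteq\partial B_0$ with closed $\delta$-neighbourhood $E^\delta$, put
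$$\mu(E)=\inf_{\delta>0}\ \limsup_{\lambda\to\infty}\lambda^{-\alpha}\Capa_\lambda(\mathcal V_\delta|_{E^\delta}).$$
By Lemma \ref{LemCap}(b), $\mu$ is monotone and finitely subadditive. We shall prove that
\begin{equation}\label{Local}
\mu(\partial B_0)\leq s\,\Omega(B_0).
\end{equation}
This is enough. Indeed, the members of $\mathcal V_\delta$ coincide outside $(\partial B_0)^\delta$. So, given $\epsilon>0$, each $B_0$ has a neighbourhood whose capacity is at most $(s\Omega_d+\epsilon)\lambda^\alpha$ for large $\lambda$. By Blaschke's selection theorem, finitely many of these neighbourhoods cover $\mathcal C_d^\circ$. Lemma \ref{LemCap}(c) then gives $\limsup\lambda^{-\alpha}\CC(\lambda)\leq s\Omega_d$.

Cut $\partial B_0$ by a fine grid whose hyperplanes meet it in sets of surface measure zero. In suitable orthonormal coordinates, each closed piece is the graph over a compact set $E\subseteq\R^m$ of the lower boundary function $f_0$ of $B_0$. We may assume that $E$ lies inside a cube $Q_0$ contained in the interior of the projection of $B_0$, so that $f_0$ is convex and Lipschitz on $Q_0$. We identify subsets of $Q_0$ with the graphs over them. To prove \eqref{Local}, it suffices to show that
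\begin{equation}\label{Chart}
\mu(E)\leq s\int_E(\det\nabla^2f_0)^{1/(d+1)}.
\end{equation}

We need two estimates for a parallelepiped $\Pi=x_1+\rho\,\Gamma^{-1/2}Q$ inside $Q_0$, where $\Gamma$ is positive definite. Note that $(\rho^2|\Pi|)^\alpha=|\Pi|(\det\Gamma)^{1/(d+1)}$.

\smallskip
(i) \emph{If $f_0$ is within $\omega$ of an affine function on $\Pi$, then $\mu(\Pi)\leq c(\omega|\Pi|)^\alpha$.} Indeed, as $\delta\to0$, the $\delta$-neighbourhood of the graph lies in a parallelepiped of volume $2\omega|\Pi|+o(1)$, and Lemma \ref{LemCap}(e) applies.

\smallskip
(ii) \emph{If $f_0$ is within $\eta\rho^2/2$ on $\Pi$ of a quadratic polynomial with Hessian $\Gamma$, then $\mu(\Pi)\leq s(\eta)|\Pi|(\det\Gamma)^{1/(d+1)}$.} To see this, define $\Pi'$ with $\rho'$ slightly larger than $\rho$. For small $\delta$, the $\delta$-neighbourhood of the graph over $\Pi$ projects into $\Pi'$. In that neighbourhood, each member of $\mathcal V_\delta$ coincides with the epigraph of a convex function which is within $\eta\rho'^2$ of the polynomial on $\Pi'$. These epigraphs are the images of members of $\mathcal E_\eta$ under one affine map, of determinant $\rho'^2|\Pi'|$. Apply Lemma \ref{LemCap}(a) and (b), and let $\rho'\downarrow\rho$.

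\smallskip
Now cover $E$ by the cells $Q_i$ which meet it in a cubic grid of mesh $r=1/k$. Let $g_r$ equal $\mu(Q_i)/r^m$ on $Q_i$, and $0$ outside these cells. Then $\mu(E)\leq\int g_r$.

We first check that the functions $g_r$ are uniformly integrable. Let $x_i$ be the centre of $Q_i$, and put
$$\omega_i=\sum_{v\in\{-1,1\}^m}\big(f_0(x_i+rv)+f_0(x_i-rv)-2f_0(x_i)\big).$$
By convexity, $f_0$ is within $\omega_i$ on $Q_i$ of a supporting affine function at $x_i$. By (i), $g_r\leq c(\omega_i/r^2)^\alpha$ on $Q_i$. The second differences are nonnegative, and they telescope along each line of grid centres in a direction $v$. Since $f_0$ is Lipschitz, each of the $O(r^{1-m})$ lines contributes $O(r)$. Hence $\sum_i\omega_i=O(r^{2-m})$, and $\int g_r^{1/\alpha}=O(1)$. As $1/\alpha>1$, uniform integrability follows.

Next, let $x\in E$ be a point at which $f_0$ has a second order expansion, with Hessian $\Gamma$. Suppose first that $\Gamma$ is positive definite, and fix small $\eta,t>0$. Cover the cell containing $x$ by translates of $tr\Gamma^{-1/2}Q$ taken from a tiling, with total volume at most $(1+O(t))r^m$. On all these tiles, $f_0$ is within $o(r^2)$ of its Taylor polynomial at $x$. So (ii) applies to each of them for small $r$. Letting $r\to0$, and then $t\to0$ and $\eta\to0$, we get
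\begin{equation}\label{Pointwise}
\limsup_{r\to0}g_r(x)\leq s(\det\Gamma)^{1/(d+1)}.
\end{equation}
If $\Gamma$ is singular, use the same covering with $\Gamma+\theta\,\mathrm{Id}$ in place of $\Gamma$. For small $r$, the function $f_0$ is within $c(tr)^2$ of an affine function on each tile. By (i), $\limsup g_r(x)\leq c\det(\Gamma+\theta\,\mathrm{Id})^{1/(d+1)}$. Letting $\theta\to0$ gives \eqref{Pointwise} in this case too.

For $x\notin E$, we have $g_r(x)=0$ for small $r$. The reverse Fatou lemma for uniformly integrable sequences now yields \eqref{Chart}.

\paragraph{Lower bound}
Let $w=1/k$ with $k\geq3$, and $Q'=(1-2w)Q$. Choose a smooth function $\phi:Q\to[0,1]$ which equals $1$ on $Q'$ and has compact support in the interior of $Q$. Choose $\eta\in(0,w^2]$ so small that $4\eta\nabla^2\phi\preceq\mathrm{Id}$. Let $\mathcal E'_\eta$ be the restriction of $\mathcal E_\eta$ to $Q'\times\R$.

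The set $Q\setminus Q'$ is covered by $O(w^{1-m})$ cubes of side $w$. Above each of them, all the graphs lie in one parallelepiped of volume $O(w^{m+2})$. By Lemma \ref{LemCap}(b) and (e),
\begin{equation}\label{Frame}
\Capa_{\lambda_0}(\mathcal E_\eta)\leq\Capa_{\lambda_0}(\mathcal E'_\eta)+cw\lambda_0^\alpha\qquad\text{for all }\lambda_0>0.
\end{equation}
We claim that, for every $\lambda_0>0$,
\begin{equation}\label{Glue}
\liminf_{\lambda\to\infty}\lambda^{-\alpha}\CC(\lambda)\geq\Omega_d\,\lambda_0^{-\alpha}\Capa_{\lambda_0}(\mathcal E'_\eta).
\end{equation}
The right side is positive, so \eqref{Glue} and the upper bound show that $s>0$. Taking the limit superior in $\lambda_0$ and using \eqref{Frame}, we also get $\liminf\lambda^{-\alpha}\CC(\lambda)\geq\Omega_d(s-cw)$. The theorem follows as $w\to0$.

It remains to prove \eqref{Glue}. Fix a prior $\pi_0$ on $\mathcal E_\eta$, supported on $J$ functions. Let $I_0$ be the mutual information carried by the data in $Q'\times\R$ at intensity $\lambda_0$. Fix a small $\epsilon>0$, and put
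$$\lambda'=(1-\epsilon)\lambda/\beta_d,\qquad\rho=(\lambda_0/\lambda')^{1/(d+1)}.$$
At a point of $\partial\BB$, take an orthonormal frame whose last vector is the inner normal, and give the label $(x,t)$ to the point with coordinates $(\rho x,\rho^2t)$. In these local coordinates the intensity $\lambda'$ becomes $\lambda_0$, and the sphere is the graph of
$$g(x)=\rho^{-2}\Big(1-\sqrt{1-\rho^2|x|^2}\Big).$$
We call the graph of $g$ over $Q$ a patch. We have $\nabla^2g\succeq\mathrm{Id}$, and $|g-q|\leq\eta$ on $Q$ for large $\lambda$. For $f$ in the support of $\pi_0$, put
$$\tilde f=\max(f-2\eta,\ g-4\eta\phi).$$
This function is convex, and $g-4\eta\leq\tilde f\leq g$. It equals $g$ where $\phi=0$, because $f-2\eta\leq q-\eta\leq g$. It equals $f-2\eta$ on $Q'$, because $f-2\eta\geq q-3\eta\geq g-4\eta$.

For large $\lambda$, the sphere contains $N\geq(1-c\epsilon)d\beta_d\rho^{-m}$ patches at mutual distances at least $\epsilon\rho$. To find them, cover all but a fraction $\epsilon$ of its area by finitely many disjoint closed caps of radius at most $\epsilon$. In each cap, lift a cubic grid of mesh $(1+c\epsilon)\rho$ from the tangent plane at its centre. Centre a patch at each lifted point not too close to the edge of the cap, with a frame within $O(\epsilon)$ of the frame of the grid.

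Draw $f_1,\ldots,f_N$ independently from $\pi_0$. Form a set $B$ by adding to $\BB$, in the $i$th local coordinates, the bump
$$\{(x,t):x\in\operatorname{supp}\phi,\ \tilde f_i(x)\leq t\leq g(x)\},\qquad i=1,\ldots,N.$$
The bumps have height $O(\rho^2)$, so they are disjoint. The set $B$ is compact, connected and locally convex, hence convex by the Tietze--Nakajima theorem \cite{Val64}. In the $i$th of the disjoint windows $\{x\in Q',\ |t-q(x)+2\eta|\leq\eta\}$, it coincides with the epigraph of $f_i-2\eta$. These windows give $N$ independent copies of the experiment defining $I_0$. So the family of all these bodies has capacity at least $NI_0$ at intensity $\lambda'$.

The volume of $B$ depends only on how often each of the $J$ functions is drawn. It therefore takes at most $(N+1)^J$ values, all equal to $\beta_d+O(\rho^2)$. By Lemma \ref{LemCap}(c), a subfamily with a common volume $v$ has capacity at least $NI_0-J\ln(N+1)$. Dilated by $v^{-1/d}$, its members belong to $\mathcal C_d^\circ$ for large $\lambda$, because $d\geq2$. Since $\lambda'v\leq\lambda$, Lemma \ref{LemCap}(a) gives
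$$\CC(\lambda)\geq(1-c\epsilon)\,d\beta_d\Big(\frac{\lambda}{\beta_d\lambda_0}\Big)^\alpha I_0-O(\ln\lambda).$$
As $d\beta_d^{1-\alpha}=\Omega_d$, we obtain \eqref{Glue} by letting $\epsilon\to0$ and taking the supremum over $\pi_0$. \hfill$\blacksquare$

\subsection{Proof of Corollaries \ref{CorWindow} and \ref{CorExp}}

Put $\Lambda=D\ln n$. By Lemma \ref{LemCap}(a),
$$0\leq\CC(\lambda_2)-\CC(\lambda_1)\leq(\lambda_2-\lambda_1)\,\CC(\lambda_1)/\lambda_1\qquad\text{for }\lambda_1\leq\lambda_2.$$
The function $K-(\Lambda+\CC(\lambda))/\lambda$ is thus continuous, and it increases strictly from $-\infty$ to $K$. So $\lambda_n$ is well defined, and $\lambda_n\sim\Lambda/K$ because $\CC(\lambda)\leq c\lambda^\alpha$. If $\lambda=\lambda_n+O(\sqrt\Lambda)$, the same inequality gives $\CC(\lambda)-\CC(\lambda_n)=o(\sqrt\Lambda)$. Corollary \ref{CorWindow} now follows from Theorem \ref{ThmRisk}.

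For Corollary \ref{CorExp}, put $z=\Phi^{-1}(1-\gamma)$. In case 1, fix $t\neq0$ and define $\lambda=nh$ by
$$K\lambda=\Lambda+z\sqrt{(K+2)\Lambda}+(\kappa_{d,\sigma}+t)(\Lambda/K)^\alpha.$$
By Theorem \ref{ThmCap}, the argument of $\Phi$ in Theorem \ref{ThmRisk} is
$$-z-(t+o(1))\frac{(\Lambda/K)^\alpha}{\sqrt{(K+2)\Lambda}}.$$
The error term there is $O(\Lambda^{-1/2}\ln\Lambda+\Lambda^{(\alpha-1)/3})$. This is $o(\min(1,\Lambda^{\alpha-1/2}))$, since $1/4<\alpha<1$. So, for large $n$, we have $\gamma_n(h)<\gamma$ if $t>0$ and $\gamma_n(h)>\gamma$ if $t<0$. Monotonicity in $h$ proves case 1.

In case 2, $\CC=0$, and the same argument applies with $t\ln\Lambda$ as the last term of $K\lambda$ and $|t|$ a large constant. In case 3, $\mathcal C^\circ$ has $\varepsilon$-nets of cardinality polynomial in $1/\varepsilon$. Lemma \ref{LemCap}(d) gives $\CC(\lambda)=O(\ln\lambda)$, and Corollary \ref{CorWindow} concludes the proof. \hfill$\blacksquare$

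\end{document}
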